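\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dif}{\mathrm d}
\newcommand{\gK}{\mathcal K}
\newcommand{\gL}{\mathcal L}
\newcommand{\gG}{\mathcal G}
\newcommand{\gN}{\mathcal N}

\title{A Classification of Denoiser-Driven Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
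Denoising Markov models allow any L\'evy-type forward process, but in the presence of jumps they require learning a whole function at every state. Gaussian diffusion models require only a denoiser, the posterior mean of the clean sample. We determine which forward processes share this property. Under regularity assumptions, we prove three results.
(1) In any exact Markov sampler on $\R^d$, the denoiser can enter only through a linear drift, and it determines the time reversal only when the likelihood is Gaussian.
(2) A L\'evy noise admits such a sampler if and only if its jump measure is a monotonically tempered operator-stable measure compatible with its Gaussian part. This excludes compound Poisson, jump-diffusion and variance gamma noise, and gives explicit samplers for an infinite-dimensional family of other noises.
(3) For symmetric noises in this family, the squared denoising error controls the KL divergence if and only if the Gaussian part is nondegenerate. The necessity holds for every sampling method and covers the L\'evy-It\^o model.
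As an application, we construct a heavy-tailed model that is trained by least squares and has a KL guarantee for all data with a finite logarithmic moment.
\end{abstract}

\section{Introduction}

Diffusion models \citep{ho,song} are trained by asking a network to predict a clean sample $x_0$ from a noisy one $x_t$. The least-squares solution is the \emph{denoiser} $m_t(y)=\E[x_0\mid x_t=y]$. For Gaussian noise, this one vector does three jobs. It determines the time reversal of the forward process, by Tweedie's formula \citep{robbins}. It drives a family of other samplers with the correct marginals \citep{ddim}. Finally, its squared error bounds the KL divergence between the target and generated distributions \citep{songml,kingma}.

Recent frameworks replace Gaussian noise by general Markov dynamics \citep{benton,holderrieth}. \citet{ren} describe the backward process as a generalized Doob transform and obtain a variational loss for arbitrary L\'evy-type forward processes. When jumps are present, however, the object to be learned at a state $y$ is the function $y'\mapsto p_t(y')/p_t(y)$. Its training loss involves the transition density, and sampling requires integrating it against the jump measure. Much of the literature therefore returns to the denoiser for particular noises, such as stable noise \citep{yoon,popov,shariatian} and count-valued noise \citep{shenfeld}. This has a cost: \citet[Section~4.3]{ren} note that the least-squares loss of the L\'evy-It\^o model no longer corresponds to their KL bound.

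These developments leave open how much of the L\'evy-type design space a denoiser can reach, and how much of it retains a KL guarantee.

\subsection{Contributions}

We treat the three roles of the denoiser separately.
\begin{itemize}
\item \textbf{Rigidity.} We allow the drift, diffusion matrix and jump kernel of a sampler to depend nonlinearly on the denoiser, and prove that exactness leaves only a linear drift (Theorem~\ref{thm:rigid}). If the sampler is the time reversal itself, the likelihood of the data must be Gaussian (Theorem~\ref{thm:reversal}). Neither result assumes additive noise.
\item \textbf{Classification.} We give a necessary and sufficient condition on a L\'evy triplet for a denoiser-driven sampler to exist, and construct the sampler (Theorem~\ref{thm:main}). Neither training nor sampling uses a transition density.
\item \textbf{Error bounds.} For the noises in this class that have a nondegenerate Gaussian part, we prove a finite-step KL bound in terms of the squared denoising error (Theorem~\ref{thm:error}). We then show that the Gaussian part is necessary whatever sampler is used, and find the optimal constant for a large subclass (Theorem~\ref{thm:converse}).
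\end{itemize}

\subsection{Outline}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} applies them to specific noises, and Section~\ref{sec:discussion} discusses their scope. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:examples}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setting and Notations}

The forward process $(x_t)_{t\ge0}$ is a c\`adl\`ag Markov process on $\R^d$ started from the data distribution $p_0$. Its marginals are $p_t$, its transition kernel is $p_{t|0}$, and its denoiser is $m_t(y)=\E[x_0\mid x_t=y]$. Backward generators are indexed by the forward time $t$. We write $c^H=\exp(H\log c)$ for a matrix $H$, and $A_\#\nu$ for the image of a measure $\nu$ under $A$. The Fourier transform is $\widehat\mu(\xi)=\int e^{i\xi\cdot z}\mu(\dif z)$.

A \emph{L\'evy-type operator} with triplet $(b,D,\lambda)$ acts on $C_c^\infty(\R^d)$ by
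\[
\gK f(y)=b(y)\cdot\nabla f(y)+\tfrac12D(y):\nabla^2f(y)
+\int\big(f(y+u)-f(y)-u\cdot\nabla f(y)\mathbf 1_{|u|\le1}\big)\lambda(y,\dif u).
\]
Here $D(y)\succeq0$, and $\lambda(y,\cdot)$ is a measure on $\R^d\setminus\{0\}$ that integrates $1\wedge|u|^2$. When the triplet is constant, $\gK$ is a \emph{L\'evy generator}, and its \emph{exponent} $\psi$ is defined by $\gK e^{i\xi\cdot y}=-\psi(\xi)e^{i\xi\cdot y}$.

\begin{assumption}[Forward Kernel]\label{ass:kernel}
For each $t>0$, we have $p_{t|0}(\dif y|x)=\pi_t(y|x)\dif y+w_t\delta_x(\dif y)$, with $\pi_t$ jointly measurable and $w_t\in[0,1)$. Moreover:
\begin{enumerate}
\item $\pi_t(\cdot|x)>0$ almost everywhere, for every $x$;
\item if $h$ is bounded and continuous and $\int h(y)\pi_t(y|x)\dif y=0$ for almost every $x$, then $h=0$.
\end{enumerate}
\end{assumption}

The atom is allowed so that pure jump models with a finite jump rate are covered.

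\subsection{L\'evy Noise}

By \emph{L\'evy noise} we mean $x_t=x_0+z_t$, where $(z_t)$ is a L\'evy process independent of $x_0$. We denote its generator by $\gL$, its triplet by $(b,D,\nu)$ and its exponent by $\psi$. The law $k_t$ of $z_t$ satisfies $\widehat k_t=e^{-t\psi}$.

By Wiener's Tauberian theorem, convolution with an integrable function whose Fourier transform has no zeros is injective on $L^\infty$. Hence Assumption~\ref{ass:kernel} holds whenever $k_t$ has an almost everywhere positive density, and in particular when $D\succ0$. It also holds for compound Poisson noise with standard Gaussian jumps at unit rate, since the density part of $k_t$ then has Fourier transform $e^{-t}(\exp(te^{-|\xi|^2/2})-1)>0$.

\section{Denoiser-Driven Markov Models}\label{sec:main}

\subsection{Rigidity of the Backward Generator}

We consider samplers that evaluate the denoiser at their current state and may use its value in every coefficient.

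\begin{definition}[Denoiser-Driven Sampler]\label{def:sampler}
A family $(\gK_t^m)_{m\in\R^d}$ of L\'evy-type operators, chosen independently of the data, is a \emph{denoiser-driven sampler} at time $t$ if the following hold for every $f\in C_c^\infty(\R^d)$.
\begin{enumerate}
\item (Exactness) For every finitely supported $p_0$,
\begin{equation}\label{eq:exact}
-\frac{\dif}{\dif t}\int f\,\dif p_t=\int(\gK_t^{m_t(y)}f)(y)\,p_t(\dif y).
\end{equation}
\item (Regularity) The function $(y,m)\mapsto\gK_t^mf(y)$ is continuous. For $m$ in any bounded set, it is bounded and Lipschitz in $m$, uniformly in $y$.
\end{enumerate}
The sampler has \emph{bounded coefficients} if $|\gK_t^mf(y)|\le C_t\|f\|_{C^2}$ whenever $|m-y|\le1$.
\end{definition}

Equation~\eqref{eq:exact} says that the marginals, read backward in time, solve the Kolmogorov equation of the sampler. For Brownian noise, both the reverse SDE and the probability flow are examples with bounded coefficients.

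\begin{theorem}[Rigidity]\label{thm:rigid}
Under Assumption~\ref{ass:kernel}, every denoiser-driven sampler has the form
\[
\gK_t^mf(y)=\gK_t^0f(y)+\big(B_t(y)m\big)\cdot\nabla f(y)
\]
for a matrix field $B_t$. In particular, its diffusion matrix and jump kernel do not depend on the denoiser.
\end{theorem}

For example, a sampler that occasionally jumps to a freshly noised copy of $m_t(y)$ cannot be made exact by any denoiser-dependent choice of drift and diffusion.

\subsection{Time-Reversal of the Forward Process}

We next ask when the denoiser determines the true backward process.

\begin{assumption}[Regular Time-Reversal]\label{ass:reversal}
For $t>0$ the kernel $p_{t|0}$ has a positive density, and the ratio $\ell_t^x(y)=p_{t|0}(y|x)/p_{t|0}(y|0)$ is $C^{1,2}$ in $(t,y)$ and continuous in $x$. Moreover:
\begin{enumerate}
\item $\|p_{T|0}(\cdot|x)-p_{T|0}(\cdot|0)\|_{L^1}\to0$ as $T\to\infty$, for every $x$;
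\item on every interval $[\delta,T]$ with $\delta>0$, the time reversal of the process started at $0$ is a semimartingale whose characteristics are given by a locally bounded triplet $(\bar b_t,D_t,\bar\lambda_t)$.
\end{enumerate}
\end{assumption}

Condition (1) says that the process forgets the data. For finitely supported $p_0$, set $\eta_t=\sum_xp_0(x)\ell_t^x$. The backward process is the Doob transform by $\eta_t$ of the one in (2); see \citet[Sections~3.3 and~4.3]{ren}. Its diffusion matrix is $D_t$, and its jump kernel and drift at $y$ are
\begin{equation}\label{eq:doob}
\frac{\eta_t(y+u)}{\eta_t(y)}\bar\lambda_t(y,\dif u),\qquad
\bar b_t+D_t\nabla\log\eta_t+\int_{|u|\le1}u\Big(\frac{\eta_t(y+u)}{\eta_t(y)}-1\Big)\bar\lambda_t(y,\dif u).
\end{equation}

\begin{theorem}[Converse to Tweedie's Formula]\label{thm:reversal}
Under Assumption~\ref{ass:reversal}, the coefficients \eqref{eq:doob} depend on $p_0$ only through $m_t(y)$, for all $(t,y)$, if and only if
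\[
p_{t|0}(y|x)=p_{t|0}(y|0)\exp\big(x\cdot a_t(y)-\tfrac12x^\top Q_t(y)x\big),
\]
where $Q_t\succeq0$, $D_t\nabla Q_t^{ij}=0$ for all $i,j$, and $(a_t,Q_t)(y+u)=(a_t,Q_t)(y)$ for $\bar\lambda_t(y,\cdot)$-almost every $u$.

In that case, if $D_t\succ0$ everywhere, then $Q_t$ is constant in $y$, and $a_t(x_t)$ is a sufficient statistic for $x_0$ with conditional law $\gN(Q_tx_0,Q_t)$. If instead $D_t\equiv0$ for all $t$, then $x_t$ is independent of $x_0$ for every $t>0$.
\end{theorem}

Thus the jumps of such a process never change the posterior of $x_0$. To use informative jumps with a denoiser, one must give up reversing paths and ask only for the correct marginals.

\subsection{Classification of L\'evy Noise}

For additive noise, dependence of the sampler on the absolute position gives no extra freedom.

\begin{proposition}[Additive Noise]\label{prop:additive}
Let $x_t=x_0+z_t$ satisfy Assumption~\ref{ass:kernel}, with $z_t\sim k_t$ independent of $x_0$. Suppose $\frac{\dif}{\dif t}\int f\,\dif k_t=\int\gL_tf\,\dif k_t$ on $C_c^\infty$ for a L\'evy generator $\gL_t$. A denoiser-driven sampler with bounded coefficients exists at time $t$ if and only if there are a matrix $M$ and a L\'evy generator $\gG$ such that
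\begin{equation}\label{eq:ou}
\int\big((\gG+\gL_t)f(z)-Mz\cdot\nabla f(z)\big)k_t(\dif z)=0\qquad\text{for all }f\in C_c^\infty(\R^d).
\end{equation}
In that case $\gG+M(m-y)\cdot\nabla$ is such a sampler, and it is exact for every $p_0$ with a finite first moment.
\end{proposition}

So $k_t$ must solve the stationary equation of an Ornstein--Uhlenbeck process whose driving noise contains the forward noise. For L\'evy noise, we can solve this condition completely.

\begin{theorem}[Classification]\label{thm:main}
For L\'evy noise satisfying Assumption~\ref{ass:kernel}, the following are equivalent.
\begin{enumerate}
\item A denoiser-driven sampler with bounded coefficients exists at some time $t>0$.
\item There is a matrix $H$ such that
\begin{equation}\label{eq:admissible}
c^HD(c^H)^\top\preceq cD\quad\text{and}\quad(c^H)_\#\nu\le c\,\nu\qquad\text{for all }c\in(0,1).
\end{equation}
\item There is a matrix $H$, whose eigenvalues have positive real parts, such that $HD+DH^\top\succeq D$ and
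\begin{equation}\label{eq:polar}
\int h\,\dif\nu=\int_\Theta\int_0^\infty h(r^H\theta)\,\tau(r,\theta)\,\frac{\dif r}{r^2}\,\sigma(\dif\theta)\qquad(h\ge0).
\end{equation}
Here $\Theta$ is an ellipsoid that meets each nonzero orbit of $r\mapsto r^H$ once, $\sigma$ is a finite measure, and $\tau(r,\theta)\ge0$ is nonincreasing in $r$.
\item There are a matrix $H$ and a L\'evy generator $\gG$ such that
\begin{equation}\label{eq:sampler}
\gK_t^m=\gG+t^{-1}H(m-y)\cdot\nabla
\end{equation}
is a denoiser-driven sampler at every time $t>0$.
\end{enumerate}
The same $H$ can be used in (2)--(4). The generator $\gG$ has diffusion matrix $HD+DH^\top-D$, and its jump measure $\lambda$ is given by
\begin{equation}\label{eq:lambda}
\int h\,\dif\lambda=\int_\Theta\int_0^\infty h(r^H\theta)\,\frac{-\dif_r\tau(r,\theta)}{r}\,\sigma(\dif\theta).
\end{equation}
The implication from (3) to (4) does not need Assumption~\ref{ass:kernel}.
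\end{theorem}

We call the noise \emph{admissible}, or \emph{$H$-admissible}, when \eqref{eq:admissible} holds. If $\tau$ is constant in $r$, then \eqref{eq:polar} is the jump measure of an operator-stable process, and the sampler needs no jumps. In general $\tau$ tempers that measure, and the sampler compensates with data-independent jumps where $\tau$ decreases. In backward time $s=T-t$, it reads
\[
\dif y_s=\frac{H\big(m_{T-s}(y_s)-y_s\big)}{T-s}\,\dif s+\dif J_s,
\]
where $J$ is the L\'evy process generated by $\gG$.

\begin{remark}[Comparison with Earlier Work]
The Gaussian cases of \eqref{eq:sampler} are due to \citet{song} and \citet{ddim}, and the isotropic stable cases to \citet{yoon} and \citet{popov}. Averaging conditional generators over the posterior, which we use for sufficiency, is the principle of generator matching \citep{holderrieth}. \citet{baule} and \citet{cuchiero} build samplers for jump-diffusions from a generalized score, which in general is not a function of the denoiser. \citet{duffield} describes all diffusions with prescribed marginals, without restricting how they depend on the data.

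The probability classes that appear here are classical. Stationary laws of L\'evy-driven Ornstein--Uhlenbeck processes were characterized by \citet{satoyamazato}. For scalar $H$, condition \eqref{eq:admissible} defines the $\alpha$-selfdecomposable laws \citep{jurek,maejima}, whose radial representation is known and which include the tempered stable laws of \citet{rosinski}. To our knowledge, it was not known that this condition decides whether a denoiser suffices for sampling.
\end{remark}

\subsection{Algorithm and Error Bounds}

Let the noise be $H$-admissible with $D\succ0$. Since $2H$ also satisfies \eqref{eq:admissible}, we may assume $HD+DH^\top\succ D$. Fix $\kappa>0$ and the grid $t_j=Te^{-j\kappa}$ for $0\le j\le N$, and set
\[
\delta=t_N,\qquad c=e^{-\kappa},\qquad A=c^H,\qquad S=cD-ADA^\top\succ0,\qquad \omega=\|S^{-1/2}(I-A)\|_{\mathrm{op}}^2.
\]

\paragraph{Training Process.} For each $j$, fit $\hat m_j$ by minimizing $\E|x_0-\hat m_j(x_0+z_{t_j})|^2$.

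\paragraph{Inference Process.} By \eqref{eq:admissible}, the function $t_j\big(c\psi(\xi)-\psi(A^\top\xi)\big)$ is the exponent of an infinitely divisible vector $\zeta_j$. Draw $\hat y_0\sim q_0$ and independent $\zeta_0,\dots,\zeta_{N-1}$, and iterate
\begin{equation}\label{eq:step}
\hat y_{j+1}=\hat m_j(\hat y_j)+A\big(\hat y_j-\hat m_j(\hat y_j)\big)+\zeta_j.
\end{equation}
Let $\hat q_N$ be the law of $\hat y_N$.

\begin{theorem}[Error Bound]\label{thm:error}
Suppose that $x_0$ or $z_1$ has a finite first moment. For all measurable $\hat m_j$ and every $q_0$,
\begin{equation}\label{eq:error}
\KL(p_\delta\|\hat q_N)\le\KL(p_T\|q_0)
+\sum_{j<N}\frac{\omega}{2t_j}\E\big|(\hat m_j-m_{t_j})(x_{t_j})\big|^2
+\sum_{j<N}\frac{\omega^2}{4t_j^2}\E\big|x_0-m_{t_j}(x_{t_j})\big|^4.
\end{equation}
\end{theorem}

These are the truncation, estimation and numerical errors. The second term is a weighted excess training loss. As $\kappa\to0$,
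\begin{equation}\label{eq:omega}
\omega/\kappa\to\|(HD+DH^\top-D)^{-1/2}H\|_{\mathrm{op}}^2.
\end{equation}
Also, $\E|x_0-m_t(x_t)|^4\le16\min\{\E|x_0|^4,\E|z_t|^4\}$. For fixed $\delta$ and $T$, the numerical error is therefore $O(1/N)$ as soon as either the data or the noise has a fourth moment.

Without a Gaussian part, the change of measure behind this bound is unavailable. The next theorem shows that the bound itself then fails. It compares the exact denoisers of two data distributions and does not refer to a sampler.

\begin{theorem}[Necessity of the Gaussian Part]\label{thm:converse}
Let $0<\delta<T$, and let $\psi$ be real, and smooth and positive on $\R^d\setminus\{0\}$. Let $C_*\in[0,\infty]$ be the infimum of the constants $C$ such that
\begin{equation}\label{eq:mismatch}
\KL(p_\delta\|\tilde p_\delta)\le\KL(p_T\|\tilde p_T)+C\int_\delta^T\E_{p_t}|m_t-\tilde m_t|^2\,\frac{\dif t}{t^2}
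\end{equation}
for all data distributions with finite fourth moments and $p_0/2\le\tilde p_0\le2p_0$. Then
\[
C_*\ge\frac1{2\lambda_{\min}(D)},
\]
so $C_*=\infty$ when $D$ is singular. If $D\succ0$ and the noise is admissible, then $C_*<\infty$. If it is $I$-admissible, the lower bound is attained.
\end{theorem}

The proof derives \eqref{eq:mismatch} from \eqref{eq:error} without using the form of the algorithm. Hence, when $D$ is singular, no procedure based on $q_0$ and the $\hat m_j$ can satisfy such a bound with $\omega=O(\kappa)$ and a vanishing numerical error. For standard Brownian noise, \eqref{eq:mismatch} is an identity with $C=1/2$ \citep{verdu}. The theorem shows that adding $I$-admissible jumps leaves the optimal constant unchanged.

\section{Examples}\label{sec:examples}

\subsection{Isotropic Noise}

\begin{corollary}\label{cor:isotropic}
Consider L\'evy noise that satisfies Assumption~\ref{ass:kernel} and is invariant under orthogonal maps. It has a denoiser-driven sampler with bounded coefficients if and only if
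\[
\nu(\dif u)=\tau(|u|)\,|u|^{-d-\alpha}\dif u
\]
for some $\alpha\in(0,2)$ and some nonincreasing $\tau\ge0$. One may take $H=I/\alpha$. In polar coordinates $u=\rho\theta$, the sampler then has jump measure $\alpha^{-1}\rho^{-\alpha}(-\dif\tau(\rho))\,\dif\theta$.
\end{corollary}

For truncated stable noise, $\tau=\mathbf 1_{(0,1)}$ and $D=0$. The sampler is then an ODE interrupted, at a finite constant rate, by uniformly oriented jumps of length one.

For stable noise, $\psi(\xi)=|\xi|^\alpha$. The forward process of the L\'evy-It\^o model is a deterministic rescaling and time change of this noise, and its regression target is affine in $x_0$. Theorem~\ref{thm:converse} therefore shows that no bounded time weighting of its loss on $[\delta,T]$ gives a KL bound of the form \eqref{eq:mismatch}.

\subsection{Noise Without a Denoiser-Driven Sampler}

If $0<\nu(\R^d)<\infty$, then \eqref{eq:admissible} fails by comparison of total masses. This rules out the Gaussian jump model of \citet[Section~5.2]{ren} on $\R^d$. It also rules out Brownian noise plus any nonzero compound Poisson noise, however small the jump rate.

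An infinite jump rate is not sufficient. Variance gamma noise has a positive density and exponent $\psi(\xi)=\log(1+|\xi|^2/2)$. Admissibility would give $\psi((c^H)^\top\xi)\le c\psi(\xi)$, whereas $\psi((c^H)^\top\xi)/\psi(\xi)\to1$ as $|\xi|\to\infty$. Table~\ref{tab:summary} collects these cases.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Noise & Sampler exists & Sampler with KL bound\\
\midrule
Brownian & yes & yes\\
Stable, exponentially tempered, or truncated stable & yes & no\\
Brownian plus any noise in the previous row & yes & yes\\
Compound Poisson with Gaussian jumps & no & --\\
Brownian plus compound Poisson & no & --\\
Variance gamma & no & --\\
\bottomrule
\end{tabular}
\caption{Denoiser-driven samplers with bounded coefficients for isotropic L\'evy noise.}
\label{tab:summary}
\end{table}

\subsection{A Heavy-Tailed Model with a KL Guarantee}

\citet[Section~4.3]{ren} motivate L\'evy noise by showing that Gaussian noising with a Gaussian reference has infinite truncation error for data of infinite variance. The following model has a vanishing truncation error for such data and keeps least-squares training.

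\paragraph{Forward Process.} Take $b=0$, $D=I$ and $\nu(\dif u)=\min\{1,|u|^{-4}\}\,|u|^{-d-1}\dif u$. This noise is $I$-admissible, has power-law tails, and has a finite fourth moment.

\paragraph{Backward Process.} The sampler is the usual Gaussian reverse SDE together with compound Poisson jumps of intensity $4|u|^{-d-5}\mathbf 1_{|u|>1}\dif u$. We initialize it at $q_0=k_T$.

\paragraph{Loss Function.} The weights in \eqref{eq:error} are $\omega/(2t_j)=\frac12(t_{j+1}^{-1}-t_j^{-1})$. They coincide with the weights of the Gaussian evidence lower bound \citep{kingma}.

\begin{corollary}\label{cor:heavy}
For this model, if $\E\log(1+|x_0|)<\infty$, then the truncation error tends to zero as $T\to\infty$. For fixed $\delta$ and $T$, the numerical error is $O(1/N)$ uniformly over all data distributions.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The three uses of the denoiser in Gaussian diffusion extend to three different classes. Reversing paths forces a Gaussian likelihood. Reproducing marginals is possible exactly for the admissible L\'evy noises. A KL guarantee from least squares requires a nondegenerate Gaussian part in addition.

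The classification concerns samplers that use one denoiser value at the current state and follow the marginals exactly. It does not exclude approximate samplers, or samplers that also use derivatives of the denoiser or higher posterior moments. It also uses that the data may lie anywhere in $\R^d$. On a cone, a nonnegative jump rate can depend affinely on the denoiser, as it does in models for count data. For pure jump noise, we establish exactness at the level of the Kolmogorov equation only. Classifying samplers on convex domains, and testing the new models empirically, are natural next steps.

\appendix
\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Rigidity}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Fix $t$ and $f$, and write
\[
F(y,m)=\gK_t^mf(y),\qquad\pi_x=\pi_t(\cdot|x),\qquad\Phi(x,m)=\int F(y,m)\pi_x(y)\dif y.
\]

\emph{Step 1: two-point data.} Take $p_0=(1-\varepsilon)\delta_m+\varepsilon\delta_x$ with $x\ne m$. The density part of $p_t$ is $\pi^\varepsilon=(1-\varepsilon)\pi_m+\varepsilon\pi_x$, and on this part the denoiser is
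\[
m^\varepsilon(y)=m+\varepsilon(x-m)\,\pi_x(y)/\pi^\varepsilon(y).
\]
If $w_t>0$, the denoiser at the atoms $m$ and $x$ equals $m$ and $x$, respectively. The left side of \eqref{eq:exact} is linear in $p_0$. Comparing \eqref{eq:exact} for $p_0$, $\delta_m$ and $\delta_x$, the atoms cancel and we obtain
\[
\int F(y,m^\varepsilon(y))\pi^\varepsilon(y)\dif y=(1-\varepsilon)\Phi(m,m)+\varepsilon\Phi(x,x).
\]
Subtracting $\int F(y,m)\pi^\varepsilon\dif y=(1-\varepsilon)\Phi(m,m)+\varepsilon\Phi(x,m)$ gives
\begin{equation}\label{eq:variation}
\int\frac{F(y,m^\varepsilon(y))-F(y,m)}{\varepsilon}\,\pi^\varepsilon(y)\dif y=\Phi(x,x)-\Phi(x,m).
\end{equation}
Since $m^\varepsilon(y)$ lies on the segment $[m,x]$, the Lipschitz condition bounds the integrand by a constant times $|x-m|\pi_x(y)$.

\emph{Step 2: Euler's equation.} Let $\Gamma$ be the set of $m$ at which $F(y,\cdot)$ is differentiable for almost every $y$. By the theorems of Rademacher and Fubini, $\Gamma$ has full measure. For $m\in\Gamma$ and \emph{every} $x$, dominated convergence shows that $\Phi(x,\cdot)$ is differentiable at $m$, with gradient $\int\nabla_mF(y,m)\pi_x(y)\dif y$. Since $\pi_m>0$ almost everywhere, $m^\varepsilon\to m$ almost everywhere. Letting $\varepsilon\to0$ in \eqref{eq:variation} yields
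\[
\nabla_m\Phi(x,m)\cdot(x-m)=\Phi(x,x)-\Phi(x,m)\qquad(m\in\Gamma).
\]

Now fix $x\in\Gamma$ and set $h(v)=\Phi(x,x+v)-\Phi(x,x)$. This function is locally Lipschitz, is differentiable at $0$, and satisfies $h(v)=v\cdot\nabla h(v)$ almost everywhere. For almost every unit vector $\theta$, the locally Lipschitz function $r\mapsto h(r\theta)/r$ on $(0,\infty)$ thus has derivative zero almost everywhere. It equals its limit at $0$, which is $\theta\cdot\nabla h(0)$. By continuity, $h$ is linear. Hence $\Phi(x,\cdot)$ is affine for every $x\in\Gamma$.

\emph{Step 3: completeness and positivity.} For $s\in[0,1]$, apply Assumption~\ref{ass:kernel}(2) to the bounded continuous function
\[
y\mapsto F(y,sm+(1-s)m')-sF(y,m)-(1-s)F(y,m').
\]
It vanishes, so $m\mapsto\gK_t^mf(y)$ is affine for all $y$ and $f$.

If $f\ge0=f(y)$, this affine function is nonnegative on $\R^d$, and is therefore constant. Taking $f$ to vanish near $y$ shows that the jump kernel does not depend on $m$. Taking $f\ge0$ equal to $(e\cdot(\cdot-y))^2$ near $y$, for $e\in\R^d$, then shows the same for the diffusion matrix. Only the drift depends on $m$, and it does so affinely.
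\end{proof}

\subsection{Time-Reversal}

\begin{proof}[Proof of Theorem~\ref{thm:reversal}]
The coefficients \eqref{eq:doob} for $p_0$ are the averages of those for $\delta_x$ under the posterior weights $p_0(x)\ell_t^x(y)/\eta_t(y)$. Since $\ell_t^x>0$, every finitely supported law occurs as a posterior. The coefficients therefore depend only on $m_t(y)$ if and only if those for $\delta_x$ are affine in $x$. The conditions in the theorem make the jump kernel constant and the drift affine, which proves sufficiency.

For necessity, fix $(t,y)$ and put $R(x,u)=\ell_t^x(y+u)/\ell_t^x(y)$, so that $R(0,u)=1$. Affinity gives, for $\bar\lambda_t(y,\cdot)$-almost every $u$ and all integers $n\ge1$,
\[
nR(x,u)+R(-nx,u)=n+1.
\]
Positivity and $n\to\infty$ imply $R(x,u)\le1$, and likewise $R(-x,u)\le1$. The case $n=1$ then gives $R(x,u)=1$. Consequently the integral in \eqref{eq:doob} vanishes, and $D_t\nabla\log\ell_t^x$ is linear in $x$.

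Work under the law of the process started at $0$. Let $Y_s=x_{(T-s)-}$ for $0\le s\le T-t$, and let $Y^c$ be its continuous martingale part. By the Markov property, $\ell^x_{T-s}(Y_s)$ is the density process of the law started at $x$, so it is a positive martingale. It has no jumps, because jumps of $Y$ with $R\ne1$ have zero compensator. By It\^o's formula, it equals its initial value times the stochastic exponential of
\[
U^x=\int\nabla\log\ell^x_{T-s}(Y_{s-})\cdot\dif Y_s^c.
\]
By the linearity just proved, $U^x-\sum_ix_iU^{e_i}$ has zero quadratic variation. Let $U=(U^{e_1},\dots,U^{e_d})$. Evaluating at $s=T-t$, we get, almost surely,
\begin{equation}\label{eq:quadratic}
\log\ell_t^x(x_t)-\log\ell_T^x(x_T)=x\cdot U-\tfrac12x^\top\langle U\rangle x.
\end{equation}

Assumption~\ref{ass:reversal}(1) says that $\ell_T^x(x_T)\to1$ in $L^1$. Along a subsequence, this convergence holds almost surely for all $x\in\mathbb Q^d$. Concave quadratic polynomials vanishing at $0$ are closed under pointwise convergence on $\mathbb Q^d$. Thus $x\mapsto\log\ell_t^x(y)$ agrees with such a polynomial on $\mathbb Q^d$ for almost every $y$. By continuity, it does so for all $x$ and $y$. This defines $a_t$ and $Q_t$.

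The entries of $a_t$ and $Q_t$ are linear combinations of finitely many functions $\log\ell_t^x$, so they are differentiable and unchanged by jumps. Linearity of $D_t\nabla\log\ell_t^x$ in $x$ gives $D_t\nabla Q_t^{ij}=0$.

If $D_t\succ0$, then $Q_t$ is constant in $y$. The identity $\int p_{t|0}(y|x)\dif y=1$ then says that $a_t(x_t)\sim\gN(0,Q_t)$ given $x_0=0$. Exponential tilting gives $\gN(Q_tx,Q_t)$ given $x_0=x$, and sufficiency follows from the factorization of the density. If the diffusion matrix vanishes at all times, then $U=0$ in \eqref{eq:quadratic}, so $\ell_t^x\equiv1$.
\end{proof}

\subsection{Classification}

We use Courr\`ege's theorem in the following form \citep[Chapter~2]{bottcher}. Let $\Lambda$ be a linear functional on $C_c^\infty(\R^d)$ with $\Lambda f\le0$ whenever $f(0)=\sup f\ge0$. Then $\Lambda f=\gG f(0)-af(0)$ for a L\'evy generator $\gG$ and a constant $a\ge0$.

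\begin{proof}[Proof of Proposition~\ref{prop:additive}]
Suppose \eqref{eq:ou} holds, and set $\gK^m=\gG+M(m-y)\cdot\nabla$. Applying \eqref{eq:ou} to $f(x+\cdot)$ gives \eqref{eq:exact} for $p_0=\delta_x$. Since $\gK^m$ is affine in $m$, we have $\E[\gK^{x_0}f(x_t)]=\E[\gK^{m_t(x_t)}f(x_t)]$. This gives \eqref{eq:exact} for every $p_0$ with a first moment. Regularity and boundedness of the coefficients are immediate.

Conversely, take a sampler with bounded coefficients and define $\Lambda_yf=\gK_t^y[f(\cdot-y)](y)$. Then $|\Lambda_yf|\le C_t\|f\|_{C^2}$, and $\Lambda_yf$ is continuous in $y$. The matrix field $B=B_t$ of Theorem~\ref{thm:rigid} is bounded and continuous, since $(B(y)v)\cdot\nabla f(y)=\gK_t^{y+v}f(y)-\gK_t^yf(y)$. Equation~\eqref{eq:exact} for $p_0=\delta_x$ and the test function $f(\cdot-x)$ becomes
\[
-\int\gL_tf\,\dif k_t=\int\Big(\Lambda_{x+z}[f(z+\cdot)]-B(x+z)z\cdot\nabla f(z)\Big)k_t(\dif z).
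\]

Average this identity over $x\in[-n,n]^d$. Let $\Lambda^{(n)}$ and $B^{(n)}$ be the averages of $\Lambda_x$ and $B(x)$ over that cube. For fixed $z$, shifting the cube by $z$ changes these averages by $O(|z|/n)$. Since $C_c^\infty$ is separable in the $C^2$ norm, there is a subsequence along which $B^{(n)}\to M$ and $\Lambda^{(n)}f\to\Lambda f$ for every $f$. The limit $\Lambda$ satisfies the hypothesis of Courr\`ege's theorem. By dominated convergence,
\[
-\int\gL_tf\,\dif k_t=\int\big(\gG f-af-Mz\cdot\nabla f\big)\dif k_t.
\]

Finally, take $f=\chi(\cdot/n)$ with $\chi\in C_c^\infty$ equal to $1$ near $0$. The functions $\gL_tf$, $\gG f$ and $Mz\cdot\nabla f$ are uniformly bounded and tend to $0$ pointwise, while $f\to1$. Hence $a=0$, which is \eqref{eq:ou}.
\end{proof}

\begin{lemma}\label{lem:fourier}
Consider L\'evy noise, a time $t>0$, and a L\'evy generator $\gG$ with exponent $\gamma$. Equation~\eqref{eq:ou} holds with $M=H/t$ if and only if
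\begin{equation}\label{eq:flow}
\psi(\xi)-e^{v}\psi(e^{-vH^\top}\xi)=\int_0^ve^{s}\gamma(e^{-sH^\top}\xi)\,\dif s\qquad(v\ge0,\ \xi\in\R^d).
\end{equation}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:ou} is continuous in the Schwartz topology. Taking Fourier transforms, \eqref{eq:ou} is equivalent to
\[
(H^\top\xi)\cdot\nabla\widehat k_t=-t(\gamma+\psi)\widehat k_t
\]
in the sense of distributions. Composing with the linear flow $e^{-vH^\top}$ and integrating in $v$, this is equivalent to
\[
\widehat k_t(e^{-vH^\top}\xi)-\widehat k_t(\xi)=t\int_0^v\big((\gamma+\psi)\widehat k_t\big)(e^{-sH^\top}\xi)\,\dif s.
\]
Both sides are continuous in $\xi$, so equality as distributions is pointwise equality. Since $\widehat k_t=e^{-t\psi}$ with $\psi$ continuous, it says that $v\mapsto\psi(e^{-vH^\top}\xi)$ is $C^1$ with derivative $-(\gamma+\psi)(e^{-vH^\top}\xi)$. Multiplying by $e^v$ and integrating gives \eqref{eq:flow}, and each step is reversible.
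\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(1) implies (2).} Proposition~\ref{prop:additive} and Lemma~\ref{lem:fourier} give \eqref{eq:flow}. Its right side is the exponent of an infinitely divisible law, being a continuous limit of positive combinations of such exponents. With $c=e^{-v}$, it follows that $c\psi(\xi)-\psi((c^H)^\top\xi)$ is an exponent. Uniqueness of the L\'evy--Khintchine triplet gives \eqref{eq:admissible}.

\emph{(2) implies (3).} Differentiating the matrix inequality at $c=1$ gives $HD+DH^\top\succeq D$. By Assumption~\ref{ass:kernel} and the Riemann--Lebesgue lemma, $|\widehat k_1|$ is bounded away from $1$ outside every neighborhood of $0$. So $\operatorname{Re}\psi$ is bounded away from $0$ there. By \eqref{eq:admissible},
\[
\operatorname{Re}\psi((c^H)^\top\xi)\le c\operatorname{Re}\psi(\xi)\to0\qquad(c\to0).
\]
Thus $c^H\to0$, and the eigenvalues of $H$ have positive real parts.

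Let $P\succ0$ solve $PH+H^\top P=I$, and set $\Theta=\{\theta:\theta^\top P\theta=1\}$. The $P$-norm of $r^H\theta$ increases strictly from $0$ to $\infty$, so $(r,\theta)\mapsto r^H\theta$ is a homeomorphism onto $\R^d\setminus\{0\}$. In these coordinates, disintegrate $\nu=\sigma(\dif\theta)\nu_\theta(\dif r)$ with $\sigma$ finite and $\nu_\theta$ locally finite. Let $\mu_\theta$ be the image of $r\,\nu_\theta(\dif r)$ under $\log$.

Testing \eqref{eq:admissible} against $r\,h(r,\theta)$ gives $\int h(cr,\theta)\,r\,\dif\nu\le\int h(r,\theta)\,r\,\dif\nu$ for $h\ge0$. Hence, for $\sigma$-almost every $\theta$, we have $\mu_\theta(J+s)\le\mu_\theta(J)$ for all rational intervals $J$ and rational $s>0$. The distributional derivative of $\mu_\theta$ is therefore nonpositive, so $\mu_\theta$ has a nonincreasing density. Denoting its right-continuous version at $\log r$ by $\tau(r,\theta)$ gives \eqref{eq:polar}.

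\emph{(3) implies (4).} Define $\lambda$ by \eqref{eq:lambda}. For $h\ge0$, substituting $r=e^{-s}r'$ and using Tonelli's theorem gives
\[
\int_0^ve^s\int h\big((e^{-s}r')^H\theta\big)\frac{-\dif\tau(r',\theta)}{r'}\,\dif s
=\int h(r^H\theta)\big(\tau(r,\theta)-\tau(e^vr,\theta)\big)\frac{\dif r}{r^2}.
\]
After integration in $\theta$, this reads
\begin{equation}\label{eq:jumps}
\int_0^ve^s(e^{-sH})_\#\lambda\,\dif s=\nu-e^v(e^{-vH})_\#\nu.
\end{equation}
The right side is at most $\nu$. So $(e^{-sH})_\#\lambda$ integrates $1\wedge|u|^2$ for some $s$, and hence so does $\lambda$. With $D'=HD+DH^\top-D\succeq0$, differentiation in $v$ also verifies
\begin{equation}\label{eq:gauss}
\int_0^ve^se^{-sH}D'e^{-sH^\top}\dif s=D-e^ve^{-vH}De^{-vH^\top}.
\end{equation}

Let $\gamma_0$ be the exponent with triplet $(0,D',\lambda)$. By \eqref{eq:jumps} and \eqref{eq:gauss}, the left side of \eqref{eq:flow} minus its right side with $\gamma=\gamma_0$ is a linear function $-i\beta_v\cdot\xi$. The vector $\beta_v$ is continuous in $v$, and splitting the integral gives
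\[
\beta_{v+v'}=\beta_v+e^{v(I-H)}\beta_{v'}.
\]
The affine maps $z\mapsto\beta_v+e^{v(I-H)}z$ thus form a continuous one-parameter matrix semigroup. Such a semigroup is differentiable, so $\beta_v=\int_0^ve^{s(I-H)}\beta\,\dif s$ for some $\beta$. The exponent $\gamma=\gamma_0-i\beta\cdot\xi$ satisfies \eqref{eq:flow}. Since \eqref{eq:flow} does not involve $t$, Lemma~\ref{lem:fourier} and the first paragraph of the proof of Proposition~\ref{prop:additive} give (4).

\emph{(4) implies (1)}, because \eqref{eq:sampler} has bounded coefficients. Lemma~\ref{lem:fourier} also shows that (4) implies (2) with the same $H$.
\end{proof}

\subsection{Overall Error Bounds}

The following estimate comes from the standard filtering identities for a signal in white noise \citep[Chapters~7 and~8]{liptser}, which \citet{bentonlinear} used to analyze Gaussian diffusion models.

\begin{lemma}\label{lem:gaussian}
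Let $U$ have a finite fourth moment, and let $G\sim\gN(0,I)$ be independent of $U$. Then
\[
\KL\big(\mathrm{Law}(U+G)\,\|\,\gN(0,I)\big)\le\tfrac12|\E U|^2+\tfrac14\E|U-\E U|^4.
\]
\end{lemma}

\begin{proof}
Centering $U$ reduces the divergence by exactly $\frac12|\E U|^2$, so assume $\E U=0$. Let $Y_s=sU+W_s$, with $W$ an independent Brownian motion. Let $u_s$ and $C_s$ be the conditional mean and covariance of $U$ given the path of $Y$ up to time $s$. For the innovation Brownian motion $\bar W$, the filtering identities are $\dif Y_s=u_s\dif s+\dif\bar W_s$ and $\dif u_s=C_s\dif\bar W_s$. Since $u_0=0$ and $\|C_s\|_F\le\operatorname{tr}C_s$, Jensen's inequality gives
\[
\E|u_s|^2=\int_0^s\E\|C_r\|_F^2\,\dif r\le s\,\E|U|^4.
\]
By Girsanov's theorem, the divergence of $Y_1$ from $W_1$ is at most $\frac12\int_0^1\E|u_s|^2\dif s\le\frac14\E|U|^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
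Define an ideal chain started from $p_T$. At step $j$ and state $y$, it draws $x$ from the posterior of $x_0$ given $x_{t_j}=y$, and moves to $x+A(y-x)+\zeta_j$. If $y\sim p_{t_j}$, then $(x,y-x)\sim p_0\otimes k_{t_j}$. The vector $A(y-x)+\zeta_j$ is thus independent of $x$ and has exponent $ct_j\psi=t_{j+1}\psi$. By induction, the ideal chain has marginals $p_{t_j}$.

Given $y$, the ideal step and \eqref{eq:step} are, respectively,
\[
Ay+(I-A)x+\zeta_j\qquad\text{and}\qquad Ay+(I-A)\hat m_j(y)+\zeta_j.
\]
The vector $\zeta_j$ is the sum of a $\gN(0,t_jS)$ vector and an independent remainder, and $S\succ0$ by \eqref{eq:gauss}. By data processing, removing the remainder can only increase the divergence between the two steps. We then apply Lemma~\ref{lem:gaussian} conditionally on $y$, with $U=(t_jS)^{-1/2}(I-A)(x-\hat m_j(y))$. The divergence is at most
\[
\frac{\omega}{2t_j}|m_{t_j}(y)-\hat m_j(y)|^2+\frac{\omega^2}{4t_j^2}\E\big[|x_0-m_{t_j}(y)|^4\bigm|x_{t_j}=y\big].
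\]
The chain rule for the two Markov chains, followed by data processing to the last state, gives \eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\emph{Upper bound.} Run the algorithm with $q_0=\tilde p_T$ and $\hat m_j=\tilde m_{t_j}$. Applied to the data $\tilde p_0$, the bound \eqref{eq:error} shows that $\hat q_N\to\tilde p_\delta$ in total variation as $N\to\infty$. Now apply it to the data $p_0$, and write $e(t)=\E_{p_t}|m_t-\tilde m_t|^2$. Lower semicontinuity of the divergence gives
\[
\KL(p_\delta\|\tilde p_\delta)\le\KL(p_T\|\tilde p_T)+\liminf_{N\to\infty}\sum_{j<N}\frac{\omega}{2t_j}e(t_j).
\]

The densities $p_t$, $\tilde p_t$, $m_tp_t$ and $\tilde m_t\tilde p_t$ are continuous in $L^1$ for $t\in[\delta,T]$, because convolution with $k_t$ is strongly continuous on $L^1$. Also $\E_{p_t}|m_t-\tilde m_t|^4$ is bounded, by Jensen's inequality and $p_t\le2\tilde p_t$. Uniform integrability shows that $e$ is continuous. The Riemann sums therefore converge, and \eqref{eq:omega} yields \eqref{eq:mismatch} with
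\[
C=\tfrac12\|(HD+DH^\top-D)^{-1/2}H\|_{\mathrm{op}}^2.
\]
For $H=I$, this is $1/(2\lambda_{\min}(D))$.

\emph{Lower bound.} Suppose \eqref{eq:mismatch} holds with $0<C<\infty$. We test it on small perturbations of a nearly flat density. Let $\phi(x)=(1+|x|^2)^{-d-2}$ and $\phi_n=\phi(\cdot/n)$ for $n\ge1$. Let $g$ be real with $\widehat g\in C_c^\infty(\R^d\setminus\{0\})$, so that $\int g=0$. For $\varepsilon>0$ with $\varepsilon|g|\le\phi/2$, take
\[
p_0=\phi_n/\|\phi_n\|_1,\qquad\tilde p_0=(\phi_n+\varepsilon g)/\|\phi_n\|_1.
\]
This pair is allowed, because $\phi_n\ge\phi$ and $\phi$ has a finite fourth moment.

Set $P_t=\phi_n*k_t$, $g_t=g*k_t$ and $G_t=(xg)*k_t$. Since $\psi$ is smooth near the support of $\widehat g$, the functions $g_t$ and $G_t$ are Schwartz, uniformly for $t\in[\delta,T]$. We have $\varepsilon|g_t|\le P_t/2$, and $P_t\to1$ pointwise as $n\to\infty$. By tightness of $(k_t)_{t\le T}$, there is $c_1>0$ with $P_t(y)\ge c_1(1+|y|)^{-2d-4}$ for all $n$ and $t\le T$.

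The map $x\mapsto x\phi_n(x)$ is bounded and odd, and is Lipschitz uniformly in $n$. Since $k_t$ is symmetric,
\[
P_t(y)m_t(y)=\int\big((y-z)\phi_n(y-z)+z\phi_n(z)\big)k_t(\dif z).
\]
The integrand is bounded by a constant times $|y|$ and tends to $y$. Hence $m_t(y)\to y$, and $m_t$ grows at most polynomially, uniformly in $n$ and $t$.

Direct computation gives
\begin{align*}
\|\phi_n\|_1\,\KL(p_t\|\tilde p_t)&=\int\big(\varepsilon g_t-P_t\log(1+\varepsilon g_t/P_t)\big)\dif y,\\
\|\phi_n\|_1\,\E_{p_t}|m_t-\tilde m_t|^2&=\varepsilon^2\int\frac{P_t\,|G_t-m_tg_t|^2}{(P_t+\varepsilon g_t)^2}\,\dif y.
\end{align*}
The two integrands are nonnegative and bounded by $\varepsilon^2g_t^2/P_t$ and $4|G_t-m_tg_t|^2/P_t$, respectively. Both bounds decay rapidly, uniformly in $n$ and $t$. Multiply \eqref{eq:mismatch} by $\|\phi_n\|_1/\varepsilon^2$, let $n\to\infty$, and then let $\varepsilon\to0$. Dominated convergence gives
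\[
\tfrac12\big(\|g_\delta\|_2^2-\|g_T\|_2^2\big)\le C\int_\delta^T\|G_t-yg_t\|_2^2\,\frac{\dif t}{t^2}.
\]

The Fourier transform of $G_t-yg_t$ is $-it\,e^{-t\psi}\widehat g\,\nabla\psi$. By Plancherel's theorem and integration in $t$,
\[
\int|\widehat g|^2\big(e^{-2\delta\psi}-e^{-2T\psi}\big)\Big(\frac{C|\nabla\psi|^2}{\psi}-1\Big)\dif\xi\ge0.
\]
Since $\psi$ is even, concentrating $\widehat g$ near $\pm\xi$ gives $\psi\le C|\nabla\psi|^2$ away from $0$. Equivalently, $|\nabla\sqrt\psi|\ge1/(2\sqrt C)$ there.

Fix $\xi$ and $0<a<1/(2\sqrt C)$. The function $\xi'\mapsto\sqrt{\psi(\xi')}+a|\xi'-\xi|$ attains its minimum. At a nonzero minimizer we would have $|\nabla\sqrt\psi|\le a$, which is impossible. So the minimizer is $0$, and $a|\xi|\le\sqrt{\psi(\xi)}$. Therefore $\psi(\xi)\ge|\xi|^2/(4C)$ for all $\xi$. The L\'evy--Khintchine formula gives $\psi(r\xi)/r^2\to\frac12\xi^\top D\xi$ as $r\to\infty$, and we conclude that $\lambda_{\min}(D)\ge1/(2C)$.
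\end{proof}

\section{Example Details}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:isotropic}]
If a sampler exists, then \eqref{eq:ou} holds at $t=1$ for some $(H,\gG)$ with $\operatorname{tr}H>0$. It also holds for every orthogonal conjugate of this pair. Averaging over Haar measure gives a solution whose matrix is $I/\alpha$, with $\alpha=d/\operatorname{tr}H$. So \eqref{eq:polar} holds with this matrix, and we may take $\Theta$ to be the unit sphere.

The substitution $\rho=r^{1/\alpha}$ turns $r^{-2}\dif r$ into $\alpha\rho^{-1-\alpha}\dif\rho$. Integrating over $\theta$ and using orthogonal invariance gives the stated density. If $\nu\ne0$, then $\tau$ is bounded below by a positive constant near $0$, and $\int_{|u|\le1}|u|^2\dif\nu<\infty$ forces $\alpha<2$. If $\nu=0$, any $\alpha$ works.

Conversely, the same substitution shows that such a measure satisfies Theorem~\ref{thm:main}(3) with $H=I/\alpha$. It also turns \eqref{eq:lambda} into the stated jump measure.
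\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
The density $k_1$ is bounded, because of the Gaussian part. Consider the event that exactly one jump larger than $1$ occurs by time $1$. That jump has density proportional to $|u|^{-d-5}\mathbf 1_{|u|>1}$, and the rest of the noise has a positive continuous density. Hence $k_1(z)\ge c_1(1+|z|)^{-d-5}$ for some $c_1>0$.

Let $K_T(x)=\KL(k_T(\cdot-x)\|k_T)$. These two bounds give
\[
K_1(x)=\E\log\frac{k_1(z_1)}{k_1(z_1+x)}\le C_1+(d+5)\log(1+|x|)
\]
for a finite constant $C_1$. For $T\ge1$, data processing gives both $K_T(x)\le K_1(x)$ and $K_T(x)\le|x|^2/(2T)$. By convexity and dominated convergence,
\[
\KL(p_T\|k_T)\le\E K_T(x_0)\to0.
\]

Finally, $\int|u|^4\dif\nu<\infty$, so $\sup_{t\le T}\E|z_t|^4<\infty$. The last term of \eqref{eq:error} is at most $4N(e^\kappa-1)^2\delta^{-2}\sup_{t\le T}\E|z_t|^4$. Since $\kappa=\log(T/\delta)/N$, this is $O(1/N)$ and does not depend on $p_0$.
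\end{proof}

\end{document}
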